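# How small can the denominator be in wavelet-based inverse regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wavelet-based estimator of the EDR space in Li's regression model divides by a density estimate that is raised to a floor $b$. We determine how its worst-case error depends on this floor and on the resolution $h=2^{-j}$. Let $s$ be the smoothness and $\delta=h^s+(nh)^{-1}$. For densities whose support has bounded length, and for every compactly supported wavelet other than Haar's, the error of the estimated matrix has exact order $n^{-1/2}+b+\delta^3/b^2$. The estimated space is root-$n$ consistent if and only if $\delta^{5/4}=O(b)$. Below a second threshold, the leading estimated direction can become orthogonal to the true space. These results are proved in a form that also covers unbounded responses. The Haar wavelet has no such thresholds, and a floor computed from local counts removes them for every wavelet.

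## 1 Introduction

Dimension reduction in regression looks for a few linear combinations of a predictor $X\in\mathbb R^d$ that carry all its information on a real response $Y$. Li [8] formalized this aim by the model
$$Y=F(\beta_1^TX,\dots,\beta_N^TX,\varepsilon),\tag{1}$$
in which $N<d$, the link $F$ is unknown and $\varepsilon$ is independent of $X$. The span of the $\beta_k$ is the effective dimension reduction (EDR) space. Under standard conditions it is the range of $\Lambda=\mathrm{Cov}(\mathbb E(X|Y))$. This matrix can be estimated by slicing [6, 8, 9, 16] or by a Taylor expansion of the functional [2]. One can also write $\mathbb E(X|Y=y)$ as a ratio and estimate its two terms. Zhu and Fang [15] did so with higher-order kernels, and Nkou and Nkiet [11] with wavelets. Both replace the estimated density of $Y$ by a small number $b$, which we call the floor, whenever it falls below $b$.

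Which floors work, and does the answer depend on the wavelet? The analyses in [11, 15], like that of Härdle and Stoker [5], keep $b$ above the uniform error of the density estimate. They require $b\sim n^{-c}$ with $c<1/10$, and assume that the resulting bias is negligible. Loubes, Marteau and Solís [10] obtain the root-$n$ rate for a kernel version from smoothness $2$ on, but for densities bounded away from zero. The risk bounds of Comte and Marie [1] for ratio estimators lose the inverse square of the density level. All these results are upper bounds. None of them tells whether the Haar and Daubechies wavelets, which are compared numerically in [11], need different floors.

We answer the question by matching upper and lower bounds. The best floor for $\Lambda$ can lie far below the uniform error of the density estimate. What limits it is the sign of the wavelet kernel: except for Haar, the density estimate can be negative at the observations themselves, and there the estimator divides by $b$. The harm this does to the matrix and to the EDR space begins at different levels, which we identify. The upper bounds use density error estimates that shrink with the density, an idea developed in [12, 13]. A related instability of local polynomials in sparse regions was studied in [14].

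Section 2 defines the estimators and Section 3 states the results. Section 4 translates them into rules for the tuning parameters. The proofs are in Section 5.

## 2 Wavelet-based estimation with a floor

Let $f$ be the density of $Y$, and put $R(y)=\mathbb E(X|Y=y)$ and $g=Rf$. The predictor is taken to be standardized, so $\Lambda=\mathbb E[R(Y)R(Y)^T]$. Let $\Pi$ be the orthogonal projector onto the EDR space and $Q=I-\Pi$. Norms are Euclidean or Frobenius unless marked otherwise.

Let $\varphi$ be the real, bounded, compactly supported father wavelet of an orthonormal multiresolution analysis, and let
$$K(x,y)=\sum_{k\in\mathbb Z}\varphi(x-k)\varphi(y-k).$$
This kernel is bounded and symmetric, $K(x+1,y+1)=K(x,y)$, and $\int K(x,y)\,dy=1$ for almost every $x$ (see [4]). Fix an integer $r$ such that $K(x,y)=0$ for $|x-y|\ge r$. We say that $\varphi$ is *Haar* if $\varphi=\pm\mathbf 1_{[k,k+1)}$ almost everywhere for some integer $k$.

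Put $h=2^{-j_n}$ and $K_h(y,z)=h^{-1}K(y/h,z/h)$. From an i.i.d. sample $(X_i,Y_i)_{i\le n}$ and a floor $b=b_n>0$, the estimator of [11] is defined by
$$\widehat f_n(y)=\frac1n\sum_{l=1}^nK_h(y,Y_l),\qquad \widehat g_n(y)=\frac1n\sum_{l=1}^nK_h(y,Y_l)X_l,$$
$$\widehat R_i=\frac{\widehat g_n(Y_i)}{\max\{\widehat f_n(Y_i),b\}},\qquad\widehat\Lambda_n=\frac1n\sum_{i=1}^n\widehat R_i\widehat R_i^T.\tag{2}$$
Let $\widehat\beta_1,\dots,\widehat\beta_d$ be orthonormal eigenvectors of $\widehat\Lambda_n$ with eigenvalues $\widehat\lambda_1\ge\dots\ge\widehat\lambda_d$, and let $\widehat\Pi_n=\sum_{k\le N}\widehat\beta_k\widehat\beta_k^T$.

We also introduce the *local floor*
$$\widetilde b_i=\frac{\nu_i}{16rnh},\qquad \nu_i=\#\{l:|Y_l-Y_i|\le2rh\},\tag{3}$$
which is one quarter of a moving-window density estimate. Replacing $b$ by $\widetilde b_i$ in (2) defines estimators $\widetilde\Lambda_n$ and $\widetilde\Pi_n$.

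## 3 Assumptions and main results

Fix $s>0$, $\alpha\in(0,1]$ and $M\ge1$.

**Assumption 1.** We have $\|X\|\le M$, $\mathbb EX=0$, $\mathrm{Cov}(X)=I$ and $\mathbb E(QX|\Pi X,Y)=0$. The $N$-th eigenvalue of $\Lambda$ is at least $1/M$.

**Assumption 2.** With $k=\lceil s\rceil-1$, the $k$-th derivatives of $f$ and of the coordinates of $g$ are Hölder continuous on $\mathbb R$ with exponent $s-k$ and constant $M$. Moreover,
$$f(z)\le2f(y)+2M|z-y|^s\quad\text{for all }y,z.\tag{4}$$

**Assumption 3.** For all $t>0$, $\int\min\{f(y),t\}\,dy\le Mt^\alpha$.

**Assumption 4.** For almost every $x$ and every integer $k$ with $1\le k<s$, we have $\int K(x,y)(y-x)^k\,dy=0$.

**Assumption 5.** As $n\to\infty$, we have $h\to0$, $nh\to\infty$ and $b\to0$.

**Remark 1.** The condition on $QX$ follows from (1) and Li's linearity condition.

Inequality (4) is automatic for $s\le2$. This is clear for $s\le1$; otherwise apply Taylor's formula to the right side of $f(z)\le f(z)+f(2y-z)$. For $s>2$ it is a flatness condition in the spirit of [13]. It holds for large $M$ whenever $f^{1/s}$ is Lipschitz, for instance for normal and Student densities.

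Assumption 3 holds, for large $M$, with $\alpha=1$ if $Y$ is bounded and with $\alpha=p/(p+1)$ if $\mathbb E|Y|^p<\infty$. Assumption 4 is empty for $s\le1$, and $s=4$ gives the moment condition of [11].

Let $\mathcal P$ be the class of laws satisfying Assumptions 1–3. We take $M\ge M_0(\varphi,s,\alpha,d)$, so that $\mathcal P$ contains the laws built in Section 5. An error $\Delta_n\ge0$ has *exact order* $\rho_n$ if $\Delta_n=O_p(\rho_n)$ uniformly on $\mathcal P$ and, for some $c>0$,
$$\liminf_{n\to\infty}\ \sup_{\mathcal P}\ \mathbb P(\Delta_n\ge c\rho_n)>0.$$
The results are expressed through
$$\delta=h^s+\frac1{nh},\qquad L=\frac\delta b,\qquad\kappa=\frac{\delta^{1+\alpha}}{nhb^2}.$$

**Theorem 1.** *Let Assumptions 4 and 5 hold, and suppose that $\varphi$ is not Haar. Then $\|\widehat\Lambda_n-\Lambda\|$ has exact order*
$$n^{-1/2}+b^\alpha+\frac{\delta^{2+\alpha}}{b^2}.$$
*If the last two terms are $o(n^{-1/2})$, then for each law in $\mathcal P$, with $R_i=R(Y_i)$,*
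$$\sqrt n(\widehat\Lambda_n-\Lambda)=\frac1{\sqrt n}\sum_{i=1}^n\big(X_iR_i^T+R_iX_i^T-R_iR_i^T-\Lambda\big)+o_p(1).\tag{5}$$

**Theorem 2.** *Under the hypotheses of Theorem 1, the following statements hold.*

*(i) If $\kappa\to0$, then $\|\widehat\Pi_n-\Pi\|$ has exact order*
$$n^{-1/2}\big\{1+\min(L^2\delta^{\alpha/2},L)\big\},$$
*and this quantity tends to zero.*

*(ii) If $\kappa\to\infty$, then $\inf_{\mathcal P}\mathbb E\|\Pi\widehat\beta_1\|\to0$.*

*(iii) We have $\|\widehat\Pi_n-\Pi\|=O_p(n^{-1/2})$ uniformly on $\mathcal P$ if and only if $\delta^{1+\alpha/4}=O(b)$. If $\delta^{1+\alpha/4}=o(b)$, then for each law in $\mathcal P$,*
$$\sqrt n(\widehat\Pi_n-\Pi)=\frac1{\sqrt n}\sum_{i=1}^n\big(QX_iR_i^T\Lambda^++\Lambda^+R_iX_i^TQ\big)+o_p(1),\tag{6}$$
*where $\Lambda^+$ is the Moore–Penrose inverse.*

The summands in (5) and (6) are bounded and centered, so both expansions give asymptotic normality. The last theorem shows how to avoid the lower limits on the floor.

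**Theorem 3.** *Let Assumptions 4 and 5 hold. For every $\varphi$, uniformly on $\mathcal P$,*
$$\|\widetilde\Lambda_n-\Lambda\|=O_p(n^{-1/2}+\delta^\alpha),\qquad\|\widetilde\Pi_n-\Pi\|=O_p(n^{-1/2}).$$
*For each law in $\mathcal P$, the estimator $\widetilde\Pi_n$ satisfies (6), and $\widetilde\Lambda_n$ satisfies (5) if $\delta^\alpha=o(n^{-1/2})$. If $\varphi$ is Haar, the same statements hold for $\widehat\Lambda_n$ and $\widehat\Pi_n$, with $b^\alpha+\delta^\alpha$ in place of $\delta^\alpha$.*

**Remark 2.** The influence function in (5) is the familiar one for this functional (see [2, 3]). It gives $v^T\widehat\Lambda_nv$ the asymptotic variance
$$\mathrm{Var}\big((v^TR(Y))^2\big)+4\,\mathbb E\big[(v^TR(Y))^2\,\mathrm{Var}(v^TX|Y)\big].$$
Theorem 1 of [11], in its arXiv version, has $1$ in place of $4$ and needs this correction. Indeed, take $Y$ normal and $R$ smooth with compact support. Proposition 2 below, with $s=4$ and $\alpha$ close to $1$, then yields (5) under the tuning of [11] as well.

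**Remark 3.** The term $\delta^{2+\alpha}/b^2$ also occurs for fixed laws. Let $\alpha<1$ and $nh^{s+1}=O(1)$. Take a law in $\mathcal P$ with $f(y)\asymp y^{-1/(1-\alpha)}$ as $y\to+\infty$, such as one with a Student response, and with $QX$ independent of $Y$. Lemma 5.4 gives $\|\widehat\Lambda_n-\Lambda\|\ge c\,\delta^{2+\alpha}/b^2$ with probability tending to one.

**Remark 4.** The wavelet structure is used only to show that $K$ takes negative values. Theorems 1 and 2 therefore also hold for bounded, symmetric, compactly supported convolution kernels that satisfy Assumption 4 and change sign, such as fourth-order kernels in the estimator of [15].

The lower bounds concern the estimator (2) and are not minimax bounds. We do not decide the consistency of $\widehat\Pi_n$ when $\kappa\asymp1$. Densities of smoothness $s>2$ that violate (4) are covered only through the case $s=2$.

## 4 Choice of the tuning parameters

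Take $\alpha=1$, $h\asymp n^{-c_1}$ and $b\asymp n^{-c_2}$, with $0<c_1<1$ and $c_2>0$. Then $\delta\asymp n^{-\theta}$, where $\theta=\min(sc_1,1-c_1)$. For a wavelet other than Haar's, the theorems give the following conditions, all properties being uniform on $\mathcal P$.

| Property | Condition |
|---|---|
| $\widehat\Lambda_n$ is root-$n$ consistent | if and only if $\frac12\le c_2\le\frac32\theta-\frac14$ |
| $\widehat\Pi_n$ is root-$n$ consistent | if and only if $c_2\le\frac54\theta$ |
| $\widehat\Lambda_n$ is consistent | if and only if $c_2<\frac32\theta$ |
| $\widehat\Pi_n$ is consistent | if $c_2<\theta+\frac12(1-c_1)$, and not if $c_2>\theta+\frac12(1-c_1)$ |

For the matrix, the floor $b\asymp\delta$ is always optimal in order. With $c_1=1/(s+1)$ it gives the error $n^{-1/2}+n^{-s/(s+1)}$. Some tuning thus makes $\widehat\Lambda_n$ uniformly root-$n$ consistent exactly when $s\ge1$. At any resolution, the local floor does as well as the best constant floor without using $s$.

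For example, let $s=4$ and $c_1=1/5$. The matrix is root-$n$ consistent exactly for $1/2\le c_2\le19/20$. This window is disjoint from the range $c_2<1/10$ of [11, 15], where the root-$n$ rate depends on an extra assumption that $R$ is small where $f$ is. The EDR space is estimated at the root-$n$ rate up to $c_2=1$. Beyond $c_2=6/5$, the leading direction can be asymptotically orthogonal to it.

## 5 Proofs

Throughout, $n$ is large. Constants $c,C$ depend only on $\varphi,s,\alpha,d,M$, and in the lower bounds also on the bounds of sequences assumed to be bounded. Put
$$m=nh\delta\ge1,\qquad f_\delta=f+\delta,\qquad t_i=f_\delta(Y_i)/\delta\ge1.$$
Then $nhf_\delta(Y_i)=mt_i$, $nhb=m/L$ and $\kappa=L^2\delta^\alpha/m\ge L^2/(nh)$. Assumption 3 and (4) give
$$\mathbb E\,t_1^{-1}=\int\frac{f\delta}{f+\delta}\le M\delta^\alpha,\qquad f(z)\le2f(y)+C\delta\quad\text{for }|z-y|\le2rh.\tag{7}$$

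### 5.1 Properties of $\widehat f_n$ and $\widehat g_n$ at the observations

Call an index $i$ *bad* if $\widehat f_n(Y_i)<\max\{f_\delta(Y_i)/4,\widetilde b_i\}$, and *good* otherwise. Let $\mathcal B$ be the set of bad indices. Write $\mathbb E_1$ and $\mathbb P_1$ for conditioning on $Y_1$, and put
$$e_i=\widehat g_n(Y_i)-R_i\widehat f_n(Y_i),\qquad e_i'=\widehat f_n(Y_i)-f_\delta(Y_i).$$

**Proposition 1.** *There are constants $t_0$ and $C_0$ such that, for every $p\ge0$:*

*(a) $\mathbb E_1(\|e_1\|^p+|e_1'|^p)\le C_pf_\delta(Y_1)^p\,t_1^{-p/2}$ and $\mathbb E_1\nu_1^p\le C_p(mt_1)^p$;*

*(b) $\mathbb E_1[\nu_1^p\mathbf 1_{\{1\in\mathcal B\}}]\le C_p(mt_1)^{-2}$ when $t_1>t_0$;*

*(c) $\mathbb E[\nu_1^p\mathbf 1_{\{1\in\mathcal B\}}]\le C_pm^p\delta^\alpha$ and $\mathbb E[\nu_1^p\mathbf 1_{\{1\in\mathcal B,\ \nu_1>C_0m\}}]\le C_p\delta^\alpha$.*

*Proof.* Taylor's formula and Assumption 4 give
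$$\int K_h(y,z)f(z)\,dz=f(y)+O(h^s),\qquad\int K_h(y,z)g(z)\,dz=g(y)+O(h^s).\tag{8}$$
Separating the term $l=1$ changes the conditional means by $O(1/(nh))$. So (7) and (8) give
$$\mathbb E_1\widehat f_n(Y_1)=f(Y_1)+O(\delta),\quad\mathbb E_1\widehat g_n(Y_1)=g(Y_1)+O(\delta),\quad\mathbb E_1\widetilde b_1\le\tfrac12f(Y_1)+C\delta.$$
Let $Z$ be any of these three variables. Given $Y_1$, it is a sum of independent terms bounded by $C/(nh)$, whose second moments add up to at most $Cf_\delta(Y_1)/(nh)$. Since $f_\delta\ge1/(nh)$, Rosenthal's inequality gives
$$\mathbb E_1\|Z-\mathbb E_1Z\|^p\le C_pf_\delta(Y_1)^p(mt_1)^{-p/2}.\tag{9}$$
This proves (a).

If $t_1$ exceeds a large constant $t_0$, then $\mathbb E_1\widehat f_n(Y_1)\ge\frac78f_\delta(Y_1)$ and $\mathbb E_1\widetilde b_1\le\frac58f_\delta(Y_1)$. The index $1$ can then be bad only if one of these two variables deviates from its conditional mean by at least $f_\delta(Y_1)/8$. By (9), $\mathbb P_1(1\in\mathcal B)\le C_q(mt_1)^{-q}$ for every $q$. Part (a) and the Cauchy–Schwarz inequality give (b).

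If $t_1\le t_0$, then $\mathbb E_1\nu_1^p\le C_pm^p$. Choose $C_0$ so that $\mathbb E_1\nu_1\le C_0m/2$ in this case. Then (9) gives $\mathbb P_1(\nu_1>C_0m)\le C_qm^{-q}$ for every $q$, whence $\mathbb E_1[\nu_1^p\mathbf 1_{\{\nu_1>C_0m\}}]\le C_p$. Together with (b), this bounds the conditional versions of the two expectations in (c) by $C_pm^p/t_1$ and $C_p/t_1$, for all values of $t_1$. Now use (7). $\square$

Let $D_i$ be the denominator in (2). Then $\widehat R_i=\sum_lw_{il}X_l$ with $w_{il}=K_h(Y_i,Y_l)/(nD_i)$, and row $i$ has at most $\nu_i$ nonzero weights. The definitions give
$$|w_{il}|\le\frac{C}{\max(\nu_i,mt_i)},\qquad\|\widehat R_i\|\le C\qquad\text{for good }i,\tag{10}$$
$$|w_{il}|\le\frac{CL}m,\qquad\|\widehat R_i\|\le\frac{CL\nu_i}m\qquad\text{for all }i.\tag{11}$$
Put $\widehat\Lambda_n^G=n^{-1}\sum_{i\notin\mathcal B}\widehat R_i\widehat R_i^T$ and $\eta=\mathbb E[\|R(Y)\|^2\mathbf 1_{\{f(Y)<4b\}}]$. By Assumption 3, $\eta\le Cb^\alpha$.

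**Proposition 2.** *We have $\mathbb E\,\mathrm{tr}(\widehat\Lambda_n-\widehat\Lambda_n^G)\le CL^2\delta^\alpha$. Moreover,*
$$\mathbb E\Big\|\widehat\Lambda_n^G-\Lambda-\frac1n\sum_{i=1}^n\big(\Psi_n(X_i,Y_i)-\mathbb E\Psi_n\big)\Big\|\le C\Big(\eta+\delta^\alpha+\sqrt{\delta^\alpha/n}\Big)$$
*for functions $\Psi_n$ with $\|\Psi_n\|\le C$. For each fixed law, $\Psi_n(X_1,Y_1)\to X_1R_1^T+R_1X_1^T-R_1R_1^T$ almost surely.*

*Proof.* The first bound follows from (11) and Proposition 1(c). For the second, put
$$T_i=R_iR_i^T+\frac{e_iR_i^T+R_ie_i^T}{f_\delta(Y_i)}.$$
For good $i$, the ratio without floor is $\overline R_i=R_i+e_i/\widehat f_n(Y_i)$, and
$$\|\overline R_i-R_i\|\le\frac{4\|e_i\|}{f_\delta(Y_i)},\qquad\Big\|\overline R_i-R_i-\frac{e_i}{f_\delta(Y_i)}\Big\|\le\frac{4\|e_i\||e_i'|}{f_\delta(Y_i)^2}.$$
Proposition 1(a) therefore gives $\mathbb E_1[\|\overline R_1\overline R_1^T-T_1\|\mathbf 1_{\{1\notin\mathcal B\}}]\le C/t_1$.

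For good $i$, the floor acts only if $f(Y_i)<4b$, and then $\|\widehat R_i\|\le\|\overline R_i\|$. Replacing $\widehat R_i$ by $\overline R_i$ in $\widehat\Lambda_n^G$ thus costs at most $C(\eta+\delta^\alpha)$ in mean. Also, by Proposition 1(a,b),
$$\mathbb E_1[\|T_1\|\mathbf 1_{\{1\in\mathcal B\}}]\le C\,\mathbb P_1(1\in\mathcal B)^{1/2}\le C/t_1.$$
By (7), it follows that $\mathbb E\|\widehat\Lambda_n^G-n^{-1}\sum_iT_i\|\le C(\eta+\delta^\alpha)$.

Next,
$$\frac1n\sum_i\frac{e_iR_i^T}{f_\delta(Y_i)}=\frac1{n^2}\sum_{i,l}H_{il},\qquad H_{il}=\frac{K_h(Y_i,Y_l)(X_l-R_i)R_i^T}{f_\delta(Y_i)}.$$
The diagonal terms contribute at most $C\,\mathbb E(mt_1)^{-1}\le C\delta^\alpha$ in mean. To the others we apply Hoeffding's decomposition. By (7),
$$\mathbb E\|H_{12}\|^2\le C\,\mathbb E\big(hf_\delta(Y_1)\big)^{-1}\le Cn\delta^\alpha,$$
so the degenerate part has $L^2$ norm at most $C\sqrt{\delta^\alpha/n}$. By (8), $\|\mathbb E(H_{12}|X_1,Y_1)\|\le C/t_1$, so the mean and the first projection contribute at most $C\delta^\alpha$. The second projection is the centered version of
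$$J_n(x,z)=\int K_h(y,z)(x-R(y))R(y)^T\frac{f(y)}{f_\delta(y)}\,dy.$$
This function is bounded by $C$ for $\|x\|\le M$. For a fixed law it tends to $(x-R(z))R(z)^T$ at almost every $z$ with $f(z)>0$, because $R$ and $f$ are continuous there. The factor $(n-1)/n$ in the decomposition costs $O(1/n)=O(\delta^\alpha)$. It remains to take $\Psi_n(x,z)=R(z)R(z)^T+J_n(x,z)+J_n(x,z)^T$. $\square$

### 5.2 Preliminary lemmas

**Lemma 5.1.** *If $|q_{il}|\le q_i\mathbf 1_{\{|Y_i-Y_l|\le rh\}}$, then for all vectors $v_i$,*
$$\sum_l\Big\|\sum_iq_{il}v_i\Big\|^2\le\sum_i\nu_i^2q_i^2\|v_i\|^2.$$

*Proof.* The set $S_l=\{i:|Y_i-Y_l|\le rh\}$ has at most $\nu_i$ elements for each $i\in S_l$. Each $i$ belongs to at most $\nu_i$ of these sets. Apply the Cauchy–Schwarz inequality on each $S_l$ and sum over $l$. $\square$

The next fact is close to known results on nonnegative scaling functions [7]. We write $Kv=\int K(\cdot,y)v(y)\,dy$.

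**Lemma 5.2.** *If $\varphi$ is not Haar, then $K<0$ on a set of positive measure.*

*Proof.* Suppose that $K\ge0$ almost everywhere. Then $|\varphi|=|K\varphi|\le K|\varphi|$. Since $K$ is an orthogonal projector in $L^2$, equality holds. So $|\varphi|$ is a finite linear combination of integer translates of $\varphi$. Comparing the endpoints of the essential supports shows that only $\varphi$ itself occurs. We may thus assume $\varphi\ge0$.

The translates of $\varphi$ are orthogonal, hence have disjoint supports, and they add up to $1$. So $\varphi$ is the indicator of a set of measure $1$. Its two-scale equation must then read $\varphi(x)=\varphi(2x-k)+\varphi(2x-k')$ for two integers $k<k'$. By iteration, $\varphi$ is the density of $\sum_{j\ge1}2^{-j}\zeta_j$, where the $\zeta_j$ are independent and uniform on $\{k,k'\}$. This is the uniform law on $[k,k']$, so $k'=k+1$. $\square$

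We now build the laws used for the lower bounds, assuming that $\varphi$ is not Haar. Let $\chi(y)=(1-(y-1)^2)_+^{\lceil s\rceil+1}$, and call *bump* any positive multiple of a translate of a dilate of $\chi$. Since $\chi^{1/s}$ is Lipschitz, finite sums of bumps satisfy (4) and the Hölder condition for some $M$.

By Lemma 5.2 and Lebesgue's differentiation theorem, for each $x$ in a set of positive measure there is a bump $\omega_1$ with rational parameters such that $K\omega_1(x)<0$. There are countably many such bumps. Hence one of them satisfies $K\omega_1\le-2c_0<0$ on a bounded set $E$ of positive measure. Adding a small bump that is positive on $E$, we get a function $\omega$ with
$$\omega>0\quad\text{and}\quad K\omega\le-c_0\quad\text{on }E.\tag{12}$$
After an integer translation, $\omega$ is supported in $[r,r'-r]$ for some integer $r'$. We use two kinds of low-density component:
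$$\text{(I)}\quad f_1(2+y)=\delta\sum_{0\le k<\delta^{\alpha-1}/h}\omega(y/h-kr'),\qquad\qquad\text{(II)}\quad f_1(2+y)=\gamma\,\chi(\gamma^{1-\alpha}y).$$
Kind (I) is used only when $m\to\infty$, so that $\delta\le2h^s$, and for it we set $\gamma=\delta$. In kind (II), $\gamma$ is $\delta$ or $b/2$. In both cases $\pi:=2\int f_1\asymp\gamma^\alpha$.

Let $f_0$ be the bump with support $[-1,1]$ and integral $1$. Fix smooth functions $\xi_1,\dots,\xi_N$, supported in $[-1/2,1/2]$, that are centered and orthonormal in $L^2(f_0)$. Let $f_2$ be an integer translate of $f_1$ whose support lies at distance at least $1$ to the right of that of $f_1$. Call the supports of $f_0,f_1,f_2$ the three *zones*.

For $a\in[0,1]$, let $Y$ have density $f=(1-\pi)f_0+f_1+f_2$. On the zone of $f_0$, let the first $N$ coordinates of $X$ be
$$(1-\pi)^{-1/2}\big((1-\pi a^2)^{1/2}\xi_1(Y),\ \xi_2(Y),\dots,\xi_N(Y)\big).$$
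On the zones of $f_1$ and $f_2$, let them be $(a,0,\dots,0)$ and $(-a,0,\dots,0)$ respectively. The other coordinates are symmetric random signs, independent of each other and of $Y$.

Then $X$ is standardized and $\Lambda=\Pi$ is the projector onto the first $N$ coordinates. Since $QX$ is independent of $(\Pi X,Y)$, the law has the form (1). Assumption 2 follows by scaling, using $\delta\le2h^s$ in (I) and $\gamma\le1$ in (II). Assumption 3 follows from
$$\int\min(f_1,t)\le C\gamma^{\alpha-1}\min(\gamma,t)\le Ct^\alpha.$$
So these laws belong to $\mathcal P$ for $M\ge M_0$. Note that $w_{il}=0$ when $Y_i$ and $Y_l$ lie in different zones.

By the *test law* we mean kind (I) if $m\to\infty$, and kind (II) with $\gamma=\delta$ if $m$ is bounded.

**Lemma 5.3.** *Consider the test law or, if $m$ is bounded, any law in $\mathcal P$ with $f\asymp\delta$ on an interval $I_n\subset[2,\infty)$ of length $\asymp\delta^{\alpha-1}$. For suitable $c,C>0$, with probability tending to one, the set*
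$$\mathcal J=\{i:Y_i\ge2,\ \widehat f_n(Y_i)\le-c\delta,\ \nu_i\le Cm\}$$
*has at least $cn\delta^\alpha$ elements.*

*Proof.* Note that $n\delta^\alpha\ge1/h\to\infty$.

Suppose first that $m\to\infty$. Let $E_n$ be the union of the sets $2+h(E+kr')$ over the values of $k$ in (I). Then $\mathbb P(Y\in E_n)\asymp\delta^\alpha$. For $Y_1\in E_n$ we have $t_1\le C$, and (12) gives $\mathbb E_1\widehat f_n(Y_1)\le-c_0\delta+O(\delta/m)$. By (9), $\mathbb P_1(1\in\mathcal J)\to1$ uniformly on $E_n$. The number of observations in $E_n$ is binomial with mean of order $n\delta^\alpha$, and the expected number of them outside $\mathcal J$ is $o(n\delta^\alpha)$. The claim follows.

Now let $m$ be bounded; the test law then has an interval $I_n$ as described. By Lemma 5.2, there are $\epsilon>0$ and a $1$-periodic set $E'$ of positive measure such that $\{z:K(x,z)\le-\epsilon\}$ has measure at least $\epsilon$ for each $x\in E'$. Fix an integer $k\ge(\|K\|_\infty+1)/\epsilon$. Call $i$ *marked* if:

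- $Y_i$ lies in $hE'$ and in the middle third of $I_n$;
- exactly $k$ other observations $Y_l$ lie within $2rh$ of $Y_i$, and all of them satisfy $K(Y_i/h,Y_l/h)\le-\epsilon$.

A marked index has $\widehat f_n(Y_i)\le-1/(nh)=-\delta/m$ and $\nu_i=k+1$, so it belongs to $\mathcal J$.

The first requirement has probability of order $\delta^\alpha$. Given such a $Y_i$, both the window and its part where $K\le-\epsilon$ have probability of order $h\delta\asymp1/n$. So the second requirement has conditional probability at least $c$, and the number of marked indices has mean at least $cn\delta^\alpha$.

An interval of length $2rh$ contains at most $k+1$ marked points. Resampling one observation therefore changes their number by at most a constant, and only if its old or new value lies in $I_n$. The Efron–Stein inequality bounds the variance by $Cn\delta^\alpha$, and Chebyshev's inequality completes the proof. $\square$

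Put
$$\sigma_i=\sum_lw_{il}=\frac{\widehat f_n(Y_i)}{D_i},\qquad\tau=\frac1n\sum_{i:\,Y_i\ge2}\sigma_i^2.$$
For the laws just built, the first coordinate of $\widehat R_i$ is $\pm a\sigma_i$ when $Y_i\ge2$.

**Lemma 5.4.** *In the setting of Lemma 5.3, let $v$ be a unit vector with $\Pi v=0$ and $\mathbb E((v^TX)^2|Y)=1$. With probability tending to one,*
$$\tau\ge cL^2\delta^\alpha\qquad\text{and}\qquad v^T\widehat\Lambda_nv\ge c\kappa.$$

*Proof.* We work on the event of Lemma 5.3. For $i\in\mathcal J$ we have $D_i=b$ and $\sigma_i\le-cL$, which gives the first bound.

Let $W=(w_{il})_{i\in\mathcal J,\,l\le n}$. Each row has at most $Cm$ nonzero entries, so its squared norm is at least $cL^2/m$. Hence $\|W\|^2\ge cn\kappa\ge cL^2/h$. On the other hand, (11) and Lemma 5.1 give $\|W\|_{\rm op}^2\le CL^2$.

With $\mathbf x=(v^TX_l)_{l\le n}$, we have $nv^T\widehat\Lambda_nv\ge\|W\mathbf x\|^2$. Given the responses, the entries of $\mathbf x$ are independent, bounded and centered, with variance $1$. So $\|W\mathbf x\|^2$ has conditional mean $\|W\|^2$, and its conditional variance is at most
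$$C\|W^TW\|^2\le C\|W\|_{\rm op}^2\|W\|^2\le Ch\|W\|^4.$$
Chebyshev's inequality gives the second bound. $\square$

### 5.3 Proof of Theorem 1

Put $\rho=n^{-1/2}+b^\alpha+L^2\delta^\alpha$. Since $\delta^\alpha\le b^\alpha+L^2\delta^\alpha$, Proposition 2 gives $\mathbb E\|\widehat\Lambda_n-\Lambda\|\le C\rho$. It also gives (5), because $\Psi_n$ converges in $L^2$ by dominated convergence.

If the lower bound fails, then $\|\widehat\Lambda_n-\Lambda\|=o_p(\rho)$ uniformly on $\mathcal P$ along a subsequence. Passing to a further subsequence, we may assume that each of $\sqrt n\rho$, $m$, $L$ and $nhb$ is bounded or tends to infinity.

Suppose first that $\sqrt n\rho$ is bounded. Take $f=f_0$. Let the first $N$ coordinates of $X$ be $\zeta\xi_k(Y)$, where $\zeta$ is an independent sign with mean $\vartheta$, and let the others be independent symmetric signs. Then $\Lambda=\vartheta^2\Pi$. The laws of the sample for $\vartheta=1/2$ and $\vartheta=1/2+n^{-1/2}$ are contiguous, while their matrices differ by at least $n^{-1/2}$. No estimator has error $o_p(n^{-1/2})$ under both, a contradiction.

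We may thus assume $\rho\sim b^\alpha+L^2\delta^\alpha$. For the laws of Section 5.2,
$$(\widehat\Lambda_n)_{11}=(1-\pi a^2)\Theta+a^2\tau,$$
where $\Theta$ and $\tau$ are functions of the responses, and their joint law does not depend on $a$. Recall that $\Lambda_{11}=1$. The choice $a=0$ gives $\Theta=1+o_p(\rho)$, and the choice $a=1$ then gives
$$\tau=\pi+o_p(\rho).\tag{13}$$

*Case 1: $L\to\infty$.* Here $\rho\sim L^2\delta^\alpha$, and the test law has $\pi=o(\rho)$. So (13) contradicts Lemma 5.4.

*Case 2: $L$ is bounded and $nhb\to\infty$.* Here $\rho\asymp b^\alpha$. Use kind (II) with $\gamma=b/2$, so that $\pi\asymp\rho$. The function $f_1$ is at most $b/2$ and has Lipschitz constant at most $Cb$. Given $Y_1\ge2$, the variable $\widehat f_n(Y_1)$ thus has mean $f(Y_1)+o(b)$ and variance $O(b/(nh))=o(b^2)$, uniformly in $Y_1$. Since $|\sigma_1|\le|\widehat f_n(Y_1)|/b$, we get $\mathbb E\tau\le(1/4+o(1))\pi$. This contradicts (13) by Markov's inequality.

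*Case 3: $L$ and $nhb$ are bounded.* Then $m=nhbL$ is bounded and $L\ge1/(nhb)\ge c$, so $\kappa\asymp\rho$. Under the test law, Lemma 5.4 gives $(\widehat\Lambda_n)_{dd}\ge c\rho$ with probability tending to one, whereas $\Lambda_{dd}=0$. This is again a contradiction. $\square$

### 5.4 Proof of Theorem 2

Put $u_i=\Pi\widehat R_i$ and $z_l=\sum_iw_{il}u_i$. The blocks of $\widehat\Lambda_n$ are
$$A=\Pi\widehat\Lambda_n\Pi=\frac1n\sum_iu_iu_i^T,\qquad B=Q\widehat\Lambda_n\Pi=\frac1n\sum_lQX_lz_l^T,\qquad V=Q\widehat\Lambda_nQ.$$
Inverses involving $A$ are taken on the EDR space. Let $\mathcal G$ be generated by all the $(\Pi X_l,Y_l)$. The weights, the $z_l$ and $A$ are $\mathcal G$-measurable. Given $\mathcal G$, the $QX_l$ are independent, bounded and centered. Hence (10), (11) and Proposition 1(c) give
$$\mathbb E\,\mathrm{tr}V\le C\,\mathbb E\sum_lw_{1l}^2\le C(\delta^\alpha+\kappa).\tag{14}$$
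Let $\rho'$ be the rate in (i). Since $L^2\le\kappa nh$, it tends to zero when $\kappa$ is bounded.

*Step 1: upper bound in (i).* We have $A\succeq\Pi\widehat\Lambda_n^G\Pi$. By Proposition 2 and (14), with probability tending to one uniformly on $\mathcal P$, we have $A\succeq\Pi/(2M)$ and $\mathrm{tr}V\le1/(4M)$. For $k>N$, the Courant–Fischer formula gives $0\le\widehat\lambda_k\le\mathrm{tr}V$, and the eigenvalue equation gives
$$\Pi\widehat\beta_k=-(A-\widehat\lambda_k\Pi)^{-1}B^T\widehat\beta_k.\tag{15}$$
Therefore $\|\widehat\Pi_n-\Pi\|^2=2\sum_{k>N}\|\Pi\widehat\beta_k\|^2\le C\|BA^{-1}\|^2$. On the $\mathcal G$-measurable event $\{A\succeq\Pi/(2M)\}$,
$$\mathbb E\big(\|BA^{-1}\|^2\,\big|\,\mathcal G\big)\le\frac C{n^2}\sum_l\|A^{-1}z_l\|^2.\tag{16}$$

Write $z_l=z_l^G+z_l'+z_l''$, according as $i$ is good, bad with $\nu_i\le C_0m$, or bad with $\nu_i>C_0m$. We apply Lemma 5.1 to each part. By (10), $\sum_l\|z_l^G\|^2\le Cn$. By (11),
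$$\sum_l\|A^{-1}z_l'\|^2\le CL^2\sum_{i\in\mathcal B}\|A^{-1}u_i\|^2.$$
The last sum is $O_p(nL^2\delta^\alpha)$ by Proposition 2. It is also at most $\sum_{i\le n}\|A^{-1}u_i\|^2=n\,\mathrm{tr}A^{-1}\le Cn$. Finally, (11) and the second bound of Proposition 1(c) give
$$\mathbb E\sum_l\|z_l''\|^2\le CnL^4m^{-4}\delta^\alpha\le Cn\min(L^4\delta^\alpha,\kappa L^2).$$
So the right side of (16) is $O_p(\rho'^2)$, uniformly on $\mathcal P$.

*Step 2: expansion (6).* Fix the law and suppose $\delta^{1+\alpha/4}=o(b)$, that is, $L^4\delta^\alpha\to0$. Then $\kappa\le L^2\delta^\alpha\to0$, and $\widehat\Lambda_n\to\Lambda$ in probability. Lemma 5.1, (11) and Proposition 1(c) give
$$\mathbb E\sum_l\|z_l'+z_l''\|^2\le CnL^4\delta^\alpha=o(n).$$
For the good part, write
$$z_l^G=\frac1n\sum_i\frac{K_h(Y_i,Y_l)}{f_\delta(Y_i)}R_i^*,\qquad R_i^*=\mathbf 1_{\{i\notin\mathcal B\}}\frac{f_\delta(Y_i)}{D_i}u_i.$$
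We have $\|R_1^*\|\le C$. Since $t_1\to\infty$ almost surely and $b\to0$, Proposition 1 shows that $R_1^*\to R_1$ in probability. Define $z_l^\circ$ like $z_l^G$, with $R_i$ in place of $R_i^*$. By Lemma 5.1 and Proposition 1(a),
$$\frac1n\mathbb E\sum_l\|z_l^G-z_l^\circ\|^2\le C\,\mathbb E\Big[\Big(\frac{\nu_1}{mt_1}\Big)^2\|R_1^*-R_1\|^2\Big]\to0.$$
Given $Y_1$, the vector $z_1^\circ$ has variance at most $C/t_1$ by (7), and its mean is
$$\frac{n-1}n\int K_h(y,Y_1)R(y)\frac{f(y)}{f_\delta(y)}\,dy+O(1/t_1).$$
This mean is bounded and tends to $R_1$ almost surely. Hence $\mathbb E\sum_l\|z_l-R_l\|^2=o(n)$, and conditioning on $\mathcal G$ gives
$$B=\frac1n\sum_lQX_lR_l^T+o_p(n^{-1/2}).$$

Multiply (15) by $\widehat\beta_k^T$ and sum over $k>N$. Since $\widehat\Pi_n\to\Pi$ in probability, we get $\Pi(\widehat\Pi_n-\Pi)=\Lambda^+B^T+o_p(n^{-1/2})$. Also $\|Q\widehat\Pi_nQ\|\le\|\widehat\Pi_n-\Pi\|^2=O_p(1/n)$. By symmetry,
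$$\widehat\Pi_n-\Pi=B\Lambda^++\Lambda^+B^T+o_p(n^{-1/2}),$$
which is (6).

*Step 3: proof of (ii).* Arguing along subsequences, we may assume here and in Step 4 that $m$ is bounded or tends to infinity. We first bound $\mathrm{tr}A$ under the test law.

Good indices contribute at most $C$. Bad indices with $Y_i\ge2$ have $\|u_i\|\le CaL\nu_i/m$, so they contribute $O_p(a^2L^2\delta^\alpha)$. In the zone of $f_0$, we have $u_i=0$ unless $|Y_i|\le3/4$. There $t_i>t_0$ and $mt_i\ge cnh$, so by Proposition 1(b) the bad indices contribute $O_p(L^2/(nh)^2)$. Thus
$$\mathrm{tr}A=O_p\big(1+a^2L^2\delta^\alpha+\kappa/(nh)\big).\tag{17}$$

Let $\kappa\to\infty$ and take $a=0$. Then $\widehat\lambda_1\|\Pi\widehat\beta_1\|^2\le\mathrm{tr}A=o_p(\kappa)$. By Lemma 5.4, $\widehat\lambda_1\ge c\kappa$ with probability tending to one. So $\|\Pi\widehat\beta_1\|\to0$ in probability, and hence in mean.

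*Step 4: lower bound in (i).* We assume only that $\kappa$ is bounded. Use the test law with $a^2=\min\{1,(L^2\delta^\alpha)^{-1}\}$. By (14) and (17), $\mathrm{tr}\widehat\Lambda_n=O_p(1)$. Since $(I-\widehat\Pi_n)\widehat\Lambda_n\widehat\Pi_n=0$,
$$\|B\|\le2\|\widehat\Pi_n-\Pi\|\,\mathrm{tr}\widehat\Lambda_n.\tag{18}$$
Let a second subscript denote a coordinate. For any union $Z$ of zones,
$$\sum_{l:\,Y_l\in Z}X_{l1}z_{l1}=\sum_{i:\,Y_i\in Z}u_{i1}^2.$$
We apply the Cauchy–Schwarz inequality to this identity twice; the resulting bounds hold with probability tending to one.

For all three zones, the right side is at least $n(\widehat\Lambda_n^G)_{11}\ge n/2$, so $\sum_lz_{l1}^2\ge cn$. The zones of $f_1$ and $f_2$ contain at most $2n\pi$ observations, and for them the right side is $na^2\tau$. By Lemma 5.4,
$$\sum_lz_{l1}^2\ge\frac{na^2\tau^2}{2\pi}\ge cna^2L^4\delta^\alpha=cn\min(L^4\delta^\alpha,L^2).$$
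Given $\mathcal G$, the entry $B_{d1}=n^{-1}\sum_lX_{ld}z_{l1}$ is thus a weighted sum of independent symmetric signs with variance at least $c\rho'^2$. By the Paley–Zygmund inequality, its absolute value is at least half its standard deviation with probability at least $3/16$. In view of (18), $\|\widehat\Pi_n-\Pi\|$ is not $o_p(\rho')$ along any subsequence.

*Step 5: the equivalence in (iii).* If $L^4\delta^\alpha$ is bounded, then $\kappa\le L^2\delta^\alpha\to0$, and (i) gives the rate $n^{-1/2}$. Otherwise $L^4\delta^\alpha\to\infty$ along a subsequence, and there $L\to\infty$ and $\sqrt n\rho'\to\infty$. Along a further subsequence, $\kappa$ is bounded or tends to infinity. Step 4 or Step 3 then excludes the rate $n^{-1/2}$. $\square$

### 5.5 Proof of Theorem 3

With the local floor, (10) still holds for good indices, and the floor does not act on them. So the expansion in Proposition 2 holds with $\eta=0$. For every index, $|w_{il}|\le C/\nu_i$. Hence all the ratios $\widehat R_i$ are bounded, and Lemma 5.1 shows that the matrix $(w_{il})$ has bounded operator norm.

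For the Haar wavelet with a constant floor, $D_i$ depends only on the dyadic cell containing $Y_i$. The matrix $(w_{il})$ is then symmetric and nonnegative, with row sums at most $1$. So it has the same two properties.

In both cases, the bad indices contribute at most $C|\mathcal B|/n$ to the estimated matrix and to $\mathrm{tr}V$, and
$$\sum_l\|z_l'+z_l''\|^2\le C|\mathcal B|.$$
Proposition 1(c) gives $\mathbb E|\mathcal B|\le Cn\delta^\alpha=o(n)$. The statements on the matrix now follow from Proposition 2. Those on the projector follow from Steps 1 and 2 of Section 5.4, with these bounds replacing the ones that involve $L$ and $\kappa$. $\square$

## References

[1] F. Comte and N. Marie. On a Nadaraya–Watson estimator with two bandwidths. arXiv:2001.09445.

[2] S. Da Veiga, J.-M. Loubes and M. Solís. Efficient estimation of conditional covariance matrices for dimension reduction. arXiv:1110.3238.

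[3] K. Doksum and A. Samarov. Nonparametric estimation of global functionals and a measure of the explanatory power of covariates in regression. *Ann. Statist.* 23 (1995).

[4] W. Härdle, G. Kerkyacharian, D. Picard and A. Tsybakov. *Wavelets, Approximation, and Statistical Applications.* Springer, 1998.

[5] W. Härdle and T. M. Stoker. Investigating smooth multiple regression by the method of average derivatives. *J. Amer. Statist. Assoc.* 84 (1989).

[6] T. Hsing and R. J. Carroll. An asymptotic theory for sliced inverse regression. *Ann. Statist.* 20 (1992).

[7] A. J. E. M. Janssen. The Smith–Barnwell condition and non-negative scaling functions. *IEEE Trans. Inform. Theory* 38 (1992).

[8] K.-C. Li. Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86 (1991).

[9] Q. Lin, Z. Zhao and J. S. Liu. On consistency and sparsity for sliced inverse regression in high dimensions. arXiv:1507.03895.

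[10] J.-M. Loubes, C. Marteau and M. Solís. Rates of convergence in conditional covariance matrix with nonparametric entries estimation. arXiv:1310.8244.

[11] E. de D. Nkou and G. M. Nkiet. Wavelet-based estimation in a semiparametric regression model. arXiv:2004.14502.

[12] T. Patschkowski and A. Rohde. Adaptation to lowest density regions with application to support recovery. *Ann. Statist.* 44 (2016).

[13] K. Ray and J. Schmidt-Hieber. Minimax theory for a class of non-linear statistical inverse problems. arXiv:1512.00218.

[14] B. Seifert and T. Gasser. Finite-sample variance of local polynomials: analysis and solutions. *J. Amer. Statist. Assoc.* 91 (1996).

[15] L.-X. Zhu and K.-T. Fang. Asymptotics for kernel estimate of sliced inverse regression. *Ann. Statist.* 24 (1996), 1053–1068.

[16] L.-X. Zhu and K. W. Ng. Asymptotics of sliced inverse regression. *Statist. Sinica* 5 (1995).
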